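# Resolution-Exact Path Planning for Planar Snakes: Short Links Are Easy, Long Links Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider path planning for a snake, a planar chain of $k$ rigid links that must avoid polygonal obstacles and itself. General complete planners take time exponential in $k$, and snakes have been singled out as a major challenge for resolution-exact planning.

We show that the difficulty depends on how the resolution $\varepsilon$ compares with the length $\ell$ of the longest link. Clearance is measured from the obstacles, and also between points of the snake that are separated by more than a right angle of turning.

(1) For $\varepsilon\ge\ell$, we give a resolution-exact planner that subdivides only the plane. Its time is polynomial in $k$, the number of obstacle edges, and the workspace width divided by $\varepsilon$. It rests on a geometric theorem: if the start and goal have clearance above $900\varepsilon$, and a disc of radius $15\varepsilon$ can travel between them, then the snake can move with clearance $\varepsilon$, however long it is. (2) For $\varepsilon\ge\ell$, we obtain polynomial-time planners also for an arm with a fixed base and for any number of snakes. (3) For unit links, it is PSPACE-hard to distinguish instances with a path of clearance $1/400$ from instances with no path. So for every resolution constant $K$, planning at $\varepsilon=\ell/(500K)$ is PSPACE-hard.

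## 1 Introduction

A complete path planner must either move a robot to its goal without collision or report that this cannot be done. Exact planners meet this standard, but they must decide whether algebraic numbers vanish. Wang, Chiang and Yap [19] proposed a numerical substitute, **resolution-exactness**, and achieved it by **Soft Subdivision Search** (SSS). The method has since reached two-link robots [15], spatial rods and rings [12], and a triangle moving in $SE(3)$ [20].

These planners subdivide the configuration space, so their cost is exponential in its dimension. Zhang, Chiang and Yap [20] close by naming planar snakes as a problem that will need new principles. This paper takes up that problem.

A **snake** has link lengths $\ell_1,\dots,\ell_k$, with sum $L$ and maximum $\ell$. A configuration is a polygonal curve $(p_0,\dots,p_k)$ with $|p_i-p_{i-1}|=\ell_i$, directed from the **tail** $p_0$ to the **head** $p_k$.

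> **Path Planning for a Snake**
>
> **Input:** the link lengths, configurations $\alpha,\beta$, a resolution $\varepsilon>0$, and a closed polygonal obstacle set $\Omega$ with $n$ edges that contains the exterior of a square of side $W\ge2\varepsilon$. All numbers are rational.
>
> **Output:** a collision-free path of configurations from $\alpha$ to $\beta$, or NO-PATH.

**Definition 1** ([19]). A planner is **resolution-exact** with constant $K>1$ if it always halts and satisfies:

- **(Path)** If some path has clearance above $K\varepsilon$, it outputs a path.
- **(NoPath)** If no path has clearance at least $\varepsilon/K$, it outputs NO-PATH.

We show that for $\varepsilon\ge\ell$ this problem reduces to planning for a disc (Theorems 1 and 2). When $K\varepsilon$ is a small constant fraction of $\ell$, it is PSPACE-hard, whatever the constant $K$ (Theorem 4).

### 1.1 What is the Clearance of a Snake?

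A snake can hit itself as well as a wall, and clearance should measure both risks. The distance between non-adjacent links is a poor measure, since it is at most $\ell$ even for a straight snake. So we measure distances only across bends.

**Definition 2.** A directed, piecewise smooth curve is **monotone** if no two of its tangent directions form an obtuse angle. Two points of a curve are **remote** if the piece between them is not monotone. The **self-clearance** of a curve is the infimum of the distances between remote points. Its **clearance** is the smaller of its self-clearance and its distance from $\Omega$. The clearance of a path is the infimum over its configurations.

Monotone curves are the angle-monotone paths of [2]. Their directions lie in a quadrant, that is, a closed cone of angle $90^\circ$. This gives three facts.

- **(M1)** The length of a monotone curve is at most $\sqrt2$ times the distance between its ends.
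- **(M2)** Shortening it at either end strictly decreases that distance.
- **(M3)** No two of its chords form an obtuse angle.

Thus a snake of clearance $c>0$ avoids $\Omega$, does not touch itself, and bends no joint by more than $90^\circ$. Points more than $\sqrt2c$ apart along the snake are at least $c$ apart in the plane.

### 1.2 Challenges in Snake Path Planning

**(C1)** The configuration space has dimension $k+2$. A classical remedy is to plan for the head and let the body follow. But the head may run into the body, and on a grid this alone makes the problem PSPACE-complete [6].

**(C2)** There may be nowhere to park. Each of $\alpha,\beta$ can wind through the whole free space, and they can cross each other many times. Extra clearance makes room for parallel strands, but planar strands still cannot cross. We store the snake on the contour of a tree. We then change the tree while the snake circulates around a third of it.

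**(C3)** The links are rigid and $\alpha$ lies on no lattice. We do not try to deform $\alpha$ into a lattice curve. Instead we drive the snake off $\alpha$ and onto a tree built alongside it.

**(C4)** Hardness proofs for sliding paths in graphs use the rule that two strands cannot share a vertex. Such a capacity rule does not survive a large constant $K$. Our reduction uses an obstruction that does survive: two strands cannot cross.

### 1.3 Literature Review

Exact planning with many degrees of freedom is PSPACE-hard [17], and roadmap algorithms solve it in exponential time [3]. Planar arms in bounded regions were studied in [11], and Joseph and Plantinga [13] proved PSPACE-hardness for a planar arm among obstacles. Without obstacles, a simple planar chain can always be straightened [5], while planar trees and spatial chains are PSPACE-hard to reconfigure [1].

The closest results concern discrete snakes. De Biasi and Ophelders [6] proved PSPACE-completeness on grid graphs. Demaine et al. [7] did so for paths that may slide both ways in a graph. The algorithms of [7] and of Gupta, Sa'ar and Zehavi [9] are fixed-parameter tractable in the length of the snake. For a thick continuous snake, Kostitsyna and Polishchuk [14] proved NP-hardness, and gave a polynomial algorithm when the ratio of length to width is bounded.

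Following the leader is an old idea in robotics [4]. Orthey et al. [16] plan for a root link and project the other links into its swept volume. We know of no earlier polynomial-time planner with a completeness guarantee for arbitrarily long self-avoiding chains among polygonal obstacles.

We borrow two ideas. The contour of a tree of cells comes from the coverage algorithm of Gabriely and Rimon [8]. Lemma 3 is analogous to the surgery argument that bounds distances in the curve complex [10].

### 1.4 Overview of Paper

Sect. 2 states the reduction to a disc and develops its tools. Sect. 3 gives the planner and its extensions, and Sect. 4 proves hardness. App. A constructs the ramp used by the planner, App. B treats arms and fleets, and App. C proves the geometric lemma behind the hardness result.

## 2 The Reduction Theorem for Snakes

**Theorem 1 (Reduction to a Disc).** *Let $\varepsilon\ge\ell$, and let $\alpha,\beta$ have clearance above $900\varepsilon$. Suppose that a disc of radius $15\varepsilon$ can travel from the head of $\alpha$ to the tail of $\beta$ along a curve of length $D$, avoiding $\Omega$. Then there is a path from $\alpha$ to $\beta$ of clearance at least $\varepsilon$. All joints move along one fixed curve, of length*
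$$O\big(D+(L+\varepsilon)\log(2+L/\varepsilon)\big).$$

The proof is completed in Sect. 3.2.

### 2.1 Tracks

**Lemma 1 (Inscription).** *Let $\Gamma$ be a curve of self-clearance at least $c>\ell$. Suppose that $\Gamma$ has length at least $\sqrt2L$, or that it ends with a configuration of the snake. Then there is a unique configuration $I(\Gamma)$ whose joints lie in order on $\Gamma$, with the tail at the start of $\Gamma$. Moreover:*

*(a) $I(\Gamma)$ uses at most the first $\sqrt2L$ of $\Gamma$, lies within $\ell/2$ of $\Gamma$, and has self-clearance at least $c-2\ell$.*

*(b) $I(\Gamma)$ depends continuously on $\Gamma$, among curves satisfying these hypotheses.*

*Proof.* Suppose $p_{i-1}$ has been placed. A later point within distance $\ell_i$ of it is not remote from it. By (M2), at most one later point is at distance exactly $\ell_i$. By (M1), this point is at most $\sqrt2\ell_i$ further along $\Gamma$.

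If there is no such point, the rest of $\Gamma$ is monotone and shorter than $\sqrt2\ell_i$. This cannot happen if $\Gamma$ has length at least $\sqrt2L$. If $\Gamma$ ends with a configuration $(q_0,\dots,q_k)$, assume inductively that $p_{i-1}$ does not come after $q_{i-1}$. The piece from $p_{i-1}$ to $q_i$ contains the link $q_{i-1}q_i$. By (M2), it cannot stay closer than $\ell_i$ to $p_{i-1}$. So $p_i$ exists and does not come after $q_i$.

Every point of $I(\Gamma)$ is within $\ell/2$ of a joint. Let $x,y$ lie on links $i\le j$, with $|x-y|<c-2\ell$. Then $|p_{i-1}-p_j|<c$, so the piece of $\Gamma$ between these joints is monotone. By (M3), $x$ and $y$ are not remote. This proves (a).

If curves $\Gamma_j$, parametrized by arclength, converge to $\Gamma$, then any limit of the $I(\Gamma_j)$ has its joints in order on $\Gamma$. By uniqueness it equals $I(\Gamma)$. This proves (b). ∎

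A **window** of a curve is a piece of length at most $2L$. A **track** from $\alpha$ to $\beta$ is a curve that begins with $\alpha$, ends with $\beta$, and whose windows all have clearance at least $3\varepsilon$. A track may cross itself many times.

Slide a window of length $2L$ along a track, truncating it at the end, until it starts at the tail of $\beta$. If $\varepsilon\ge\ell$, Lemma 1 turns this into a path from $\alpha$ to $\beta$ of clearance at least $\varepsilon$. So it suffices to find a track.

### 2.2 Trees and Contours

Put $h=3\varepsilon$. The **cells** are the closed squares of side $2h$ centered at the points of $2h\mathbb Z^2$. A cell is **free** if its center is more than $3h$ from $\Omega$. Each cell has four **nodes**, at offsets $(\pm h/2,\pm h/2)$ from its center. The nodes form a square lattice of spacing $h$.

Two lattice edges at distance less than $h$ share a node. Hence *a self-avoiding lattice path has self-clearance at least $h$.*

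A **tree** $T$ has $|T|$ cells as its vertices, and each of its edges joins two cells with a common side. Its **contour** $C(T)$ is defined as follows. Take the counterclockwise 4-cycle on the nodes of each cell. For each edge of $T$, replace the two facing sides of these 4-cycles by the two lattice edges that join them.

Adding a leaf to $T$ replaces one edge of the contour by a path through four new nodes. So $C(T)$ is a single cycle through all $4|T|$ nodes of $T$. Also, for a subtree $S\subseteq T$, the nodes of $S$ occur in the same cyclic order on $C(T)$ and on $C(S)$.

**Lemma 2 (Switching).** *Let $S\subseteq T$ be trees with $|S|\ge m$, and let $v$ be a node of $S$. In the walk that follows $C(T)$ until $v$ and $C(S)$ afterwards, any $4m$ consecutive nodes are distinct. The same holds with $C(S)$ and $C(T)$ interchanged.*

*Proof.* Consider the $a$ nodes before $v$ and the $b$ nodes after it, where $a+b+1\le4m\le4|S|$. Those of the former that belong to $S$ are among the $a$ predecessors of $v$ on $C(S)$. So they differ from the $b$ successors of $v$ on $C(S)$. Within each part of the walk there is no repetition, since both contours have at least $4m$ nodes. The other case is symmetric. ∎

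**Lemma 3 (Halving).** *Let $T,T'$ be trees on the same $N\ge2$ vertices. There are trees $T=T_0,T_1,\dots,T_s=T'$ on these vertices, with edges in $T\cup T'$ and $s\le1+\log_2N$, such that $T_{i-1}$ and $T_i$ have a common subtree $S_i$ with at least $N/3$ vertices.*

*Proof.* Every tree on $N$ vertices is the union of two edge-disjoint subtrees with at least $N/3$ vertices each. To see this, take a vertex $v$ whose branches have at most $N/2$ vertices each. If some branch has at least $N/3$ vertices, take it. Otherwise collect branches until their total first reaches $N/3$. The chosen branches together with $v$ form one subtree, and the other branches together with $v$ form the second.

Call an edge *foreign* if it is not in $T'$. Split $T_{i-1}$ as above, and let $S_i$ be a part with at most half of the foreign edges. Extend $S_i$ to a spanning tree $T_i$ using only edges of $T'$. The number of foreign edges at least halves in each step. When it reaches zero, the tree is $T'$. ∎

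## 3 Explicit Design of the Snake Planner

### 3.1 Getting onto a Contour

**Lemma 4 (Ramp).** *Let $\alpha$ have clearance above $300h$. One can construct a tree $A$, and a curve of at most two segments (the **ramp**) from the head of $\alpha$ to a node $q$ of $A$, such that:*

*(a) $2L/h+100\le|A|=O(1+L/h)$.*

*(b) The centers of the cells of $A$ are within $120h$ of $\alpha$. The cell of $q$ is a leaf. Its center and the ramp are within $5h$ of the head.*

*(c) The curve formed by $\alpha$, the ramp, and $C(A)$ from $q$ to the last node before $q$, has clearance at least $h$.*

*The same statement holds with $C(A)$ traversed clockwise.*

The proof is in App. A. By (b), all cells of $A$ are free.

### 3.2 The Planner

Put $m=\lceil L/(2h)\rceil+1$. A window of a lattice walk lies within $4m$ consecutive nodes. Also $|A|\ge4m+1$ in Lemma 4.

> **Snake Planner**
>
> 1. If $\alpha$ or $\beta$ has clearance at most $900\varepsilon$, return NO-PATH.
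> 2. Apply Lemma 4 to $\alpha$, obtaining a tree $A$ and a ramp. Apply its clockwise version to the reversal of $\beta$, obtaining a tree $B$ and a second ramp.
> 3. Find a shortest path $\Pi$ of free cells from $A$ to $B$. If there is none, return NO-PATH.
> 4. Choose a subtree $A'$ of $A\cup\Pi$ with $m$ cells that contains the last cell of $\Pi$. Extend $A'$ and $B$ to spanning trees $T$ and $T'$ of the connected graph $A'\cup B$. Use Lemma 3 to form the sequence
> $$A\subseteq A\cup\Pi\supseteq A'\subseteq T_0\supseteq S_1\subseteq T_1\supseteq\cdots\subseteq T_s\supseteq B.$$
> 5. Return the following curve. Begin with $\alpha$ and its ramp. On the contour of each tree in turn, take $4m$ steps, continue to the first node that belongs to the next tree, and switch to that tree's contour. On $C(B)$, take $4m$ steps, continue to the second ramp, and finish along this ramp and $\beta$.

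**Theorem 2 (Correctness of Snake Planner).** *For $\varepsilon\ge\ell$, the planner is resolution-exact with $K=900$. Every curve it returns is a track, and so defines a path of clearance at least $\varepsilon$. The number of rational arithmetic operations is*
$$O\big(k(k+n)+(W/\varepsilon)^2(n+\log(W/\varepsilon))\big).$$

*Proof of Theorems 1 and 2.* Suppose Step 5 is reached. Since $|B|\ge3m$, every tree in the sequence has at least $m$ cells. Switches are at least $4m$ steps apart, so Lemma 2 shows that each window of the lattice walk is self-avoiding. The walk lies in free cells, so these windows have clearance at least $h$. Every other window is covered by Lemma 4(c). Hence the output is a track, which gives (NoPath).

Now assume the hypotheses of Theorem 1. The cells that meet the disc's curve have centers at least $5h-\sqrt2h>3h$ from $\Omega$. They form a connected set of $O(1+D/h)$ free cells. All cells near the two ends of the curve are free, so by Lemma 4(b) this set is joined to $A$ and to $B$. Thus Step 3 succeeds, with $|\Pi|=O(1+D/h)$.

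The walk takes $O(m+|\Pi|)$ steps on the contour of $A\cup\Pi$. It takes $O(m)$ steps on each of the other $O(\log m)$ contours. This proves Theorem 1.

If some path has clearance above $900\varepsilon$, the hypotheses of Theorem 1 hold: let the disc follow the head and then run back along $\beta$. This gives (Path).

For Step 1, note that the self-clearance is the least distance between links $i<j$ such that links $i,\dots,j$ are not monotone. Dynamic programming finds all such pairs in $O(k^2)$ operations. Distances to $\Omega$ cost $O(kn)$. In Step 2, each link is near only $O(1)$ cells. In Step 3, each of $O((W/\varepsilon)^2)$ cells is classified in $O(n)$ operations. Each round of Lemma 3 takes linear time, and $m\le|A|=O((W/\varepsilon)^2)$. ∎

Running the planner at resolution $\varepsilon/30$ gives $K=30$ for all $\varepsilon\ge30\ell$.

### 3.3 Arms and Fleets

An **arm** is a snake whose tail is pinned at a point, about which it may rotate. A **fleet** is a set of snakes, each with its own start and goal. The clearance of a fleet is the least of the clearances of its snakes and the distances between them.

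**Theorem 3 (Arms and Fleets).** *Suppose no link is longer than $\varepsilon$.*

*(a) Any two configurations of an arm with clearance above $1800\varepsilon$ are joined by a path of clearance at least $\varepsilon$.*

*(b) Let the start and goal of a fleet have clearance above $900\varepsilon$. Suppose that for each snake, a disc of radius $15\varepsilon$ can travel from its start to its goal, ignoring the other snakes. Then the fleet has a path of clearance at least $\varepsilon$.*

*There are resolution-exact planners for these problems, with $K=1800$ and $K=900$, that run in time polynomial in the input size and $W/\varepsilon$.*

The proof is in App. B.

## 4 Long Links: Hardness for Every Resolution Constant

**Theorem 4 (Hardness for Long Links).** *For snakes with unit links, and with $W$ polynomial in the input size, it is PSPACE-hard to distinguish the following cases.*

- *(Yes) Some path from $\alpha$ to $\beta$ has clearance at least $1/400$.*
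- *(No) In every motion from $\alpha$ to $\beta$, the snake touches $\Omega$ or itself.*

*Hence, for each constant $K$, resolution-exact planning at $\varepsilon=\ell/(500K)$ is not possible in time polynomial in the input size and $W/\varepsilon$, unless $\mathrm P=\mathrm{PSPACE}$.*

The (No) case does not depend on Definition 2. The theorem also shows that these instances have no short, efficiently checkable proofs of NO-PATH, unless $\mathrm{NP}=\mathrm{PSPACE}$.

### 4.1 A Network of Lanes

Let $\Sigma$ be a finite alphabet with a border symbol $\#$, and let $\varphi:\Sigma^3\to\Sigma$. For $x\in\Sigma^d$, put $F(x)_i=\varphi(x_{i-1},x_i,x_{i+1})$, where $x_0=x_{d+1}=\#$. For a suitable fixed $\varphi$, the following problem is PSPACE-complete: given $x,y$ with $F(y)=y$, is $F^t(x)=y$ for some $t$? (Let $F$ simulate a polynomial-space machine that clears its tape and parks its head when it accepts.)

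Call two words **equivalent** if they are connected in the undirected graph with edges $\{z,F(z)\}$. Since $y$ is a fixed point, $x$ reaches $y$ if and only if $x$ is equivalent to $y$.

Draw 200 **rows** as spokes of an annulus, numbered cyclically. Even rows are directed outward and odd rows inward. A **connector** leads from the end of each row to the start of the next. A row is a series of **gates**. In a gate, the row splits through binary switches into parallel **lanes**, one for each label of the gate, and the lanes then merge again.

- An even row has gates at positions $1,\dots,d$, with labels in $\Sigma^3$. Given one label for each gate, the **word** of the row is obtained by applying $\varphi$ to each label.
- An odd row has gates at positions $\frac12,\frac32,\dots,d+\frac12$, with labels in $\Sigma^2$. The gate at $\frac12$ has only the labels $(\#,\cdot)$, and the gate at $d+\frac12$ has only the labels $(\cdot,\#)$.

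Gates in consecutive rows are **neighbors** if their positions differ by $\frac12$. A label $t=(a,b,c)$ at position $i$ of an even row is **compatible** with exactly the following labels of its neighbors:

- in the previous row, $(a,b)$ at $i-\frac12$ and $(b,c)$ at $i+\frac12$;
- in the next row, $(\cdot,\varphi(t))$ at $i-\frac12$ and $(\varphi(t),\cdot)$ at $i+\frac12$.

If an even row has word $z$, compatibility determines the labels of the next two rows, and the next even row has word $F(z)$.

Let the gate at position $i$ occupy a unit interval of radii centered at $i$ plus a constant. Then neighbors face each other across the gap between their rows. For each incompatible pair of labels of neighboring gates, reserve a separate small interval of radii. In it, let both lanes make a detour into the gap, so that the two detours cross. A detour also crosses other lanes of its own gate, but this is harmless, as only one lane of a gate is used at a time. We obtain:

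> (∗) Lanes of different gates cross if and only if the gates are neighbors and the labels are incompatible.

A **route** is a directed walk in this network that goes straight on at every crossing.

### 4.2 From the Network to Obstacles

View the switches and crossings as the vertices of a plane graph of degree at most 4. An orthogonal grid drawing with the same embedding and polynomial size can be found in polynomial time [18]. Refine the grid by a constant factor, and reroute edges locally so that the trunk of each switch is opposite one of its branches.

Next refine the grid by a polynomial factor $s$, and insert a serpentine into each connector. The rows grow by a factor $s$, while a serpentine can have length of order $s^2$. So we can arrange, for some polynomially bounded integer $P$, that the rows together contain at most $P$ grid points and each connector contains between $P$ and $3P$. We also keep bends, switches and crossings off adjacent grid points.

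Replace each grid point by a square **tile** of side $\Lambda$, a large integer constant. A tile contains directed **arcs** joining midpoints of its sides. Each arc is straight or a quarter circle. A nonempty tile contains one of the following:

- a single arc;
- two straight arcs that cross;
- a straight arc and a quarter circle with a common start or a common end (a switch).

In each tile, the directions of all arcs lie in one axis-parallel quadrant.

Put $\eta=1/200$. Choose a polygonal set $\Omega$ whose complement contains all points within $\eta$ of the arcs, and only points within $2\eta$ of them. A constant number of edges per tile suffices. The snake has $k=64\Lambda P$ unit links.

**Lemma 5 (Snakes Follow Routes).** *Let $\Lambda$ be large enough. Consider an $\Omega$-avoiding motion that starts from a configuration inscribed in a route. At all times, the snake crosses the sides of tiles transversally, and it passes through them as some route does. Each visit to a tile has length at most $2\Lambda$.*

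The proof is in App. C.

*Proof of Theorem 4.* Let $\Gamma_x$ be the infinite route that starts at row 0 with the labels $(x_{i-1},x_i,x_{i+1})$ and continues with compatible labels. Its even rows have the words $F(x),F^2(x),\dots$. Define $\Gamma_y$ in the same way.

Each arc has length at least $\pi\Lambda/4$. So a window of either route, even when extended by one arc at each end, meets fewer than 170 rows. By (∗), it visits no tile twice. An arc keeps distance $\Lambda/2$ from every tile except its own and the two that it connects. Hence two points of a window at distance less than $\Lambda/2$ lie on the same arc or on consecutive arcs. So each window has self-clearance at least $\Lambda/2$.

Let $\alpha^*$ and $\beta^*$ be inscribed in the first windows of $\Gamma_x$ and $\Gamma_y$. For large $\Lambda$, a unit chord of a route is within $\eta/4$ of it. So every configuration inscribed in a window has clearance at least $3\eta/4$.

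Obtain rational configurations $\alpha,\beta$ by moving the tail by at most $\eta/8$ and rounding each link to a rational unit vector within angle $\eta/(8k)$. Interpolating these changes moves each point by at most $\eta/4$. It creates no remote pair within distance 1, since the corresponding piece of the route turns by less than $1^\circ$. So $\alpha,\beta$ are joined to $\alpha^*,\beta^*$ with clearance at least $\eta/2=1/400$. The construction needs only a constant number of iterations of $F$, and takes polynomial time.

Suppose $x$ reaches $y$. Then $\Gamma_x$ eventually coincides with $\Gamma_y$. Sliding a window along $\Gamma_x$ moves $\alpha^*$ to $\beta^*$, so (Yes) holds.

Conversely, suppose some motion from $\alpha^*$ to $\beta^*$ never touches $\Omega$ or itself. By Lemma 5, the snake always makes at least $32P$ visits to tiles. So it passes completely through at least six consecutive rows. The labels it uses in these rows are compatible. Otherwise, by (∗), it would traverse some tile both horizontally and vertically, and so would meet itself.

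Hence the words of its complete even rows are all equivalent. Their class is locally constant in time. Indeed, take a complete even row that is neither the first nor the last complete row. By transversality, all nearby configurations pass through the same lanes of that row. So the class is constant during the motion. It contains $x$ at $\alpha^*$ and $y$ at $\beta^*$, and therefore $x$ reaches $y$.

Finally, at $\varepsilon=1/(500K)$ a resolution-exact planner returns a path in case (Yes) and NO-PATH in case (No). ∎

## 5 Conclusion

**Limitations.** Our planners need $\varepsilon\ge\ell$ and joints that can bend through a right angle. The constants are large and have not been optimized, and nothing has been implemented. Theorem 4 shows that the condition on $\varepsilon$ is needed up to a constant factor, unless $\mathrm P=\mathrm{PSPACE}$. It leaves open the promised clearances between $\ell/400$ and $900\ell$.

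**Extensions and Open Problems.** (1) What is the least resolution constant that can be achieved in polynomial time when the links are very short? (2) Is the logarithmic factor in Theorem 1 necessary for motions along a track? (3) Which closed or branched robots with short links admit a similar reduction? Branched robots would be the next step towards the humanoids also named in [20].

## A Appendix: Proof of the Ramp Lemma

Put $\rho=60h$, so that the clearance of $\alpha$ exceeds $5\rho$. Parametrize $\alpha$ by arclength, and let $z=\alpha(L)$ be the head. Let $\alpha_s$ be the piece whose parameters are within $5\rho/2$ of $s$. It has length at most $5\rho$, so it is monotone. Any other point of $\alpha$ is remote from $\alpha(s)$ or subject to (M1). Hence

$$\text{points of }\alpha\text{ outside }\alpha_s\text{ are more than }1.76\rho\text{ from }\alpha(s).\tag{1}$$

Choose an axis direction $u$ that forms no obtuse angle with any direction of $\alpha_L$. One exists, because every quadrant contains an axis direction. By symmetry, assume $u=(1,0)$.

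### A.1 The Collar

Call a unit vector $\nu$ *good at $s$* if it lies between $45^\circ$ and $135^\circ$ counterclockwise from every direction of $\alpha_s$. The good vectors at $s$ form a nonempty arc.

For such a $\nu$, the piece $\alpha_s$ lies in a double cone with apex $\alpha(s)$ whose directions make an angle of at least $45^\circ$ with $\nu$. By this and (1), the point $\alpha(s)+\rho\nu$ is at least $\rho/\sqrt2$ from $\alpha$.

Let $Z$ be the set of all these points, over all $s$. If $s$ and $s'$ are close enough, then $\alpha_s\cup\alpha_{s'}$ is still monotone. So one vector is good at all parameters between $s$ and $s'$. Hence $Z$ is connected.

Let $b$ bisect a quadrant that contains $u$ and the directions of $\alpha_L$. Add to $Z$ the half circle $\{z+\rho v:|v|=1,\ v\cdot b\ge0\}$. It contains $z+\rho u$. It meets the old $Z$, since the left normal of $b$ is good at $L$. Its points are also at least $\rho/\sqrt2$ from $\alpha$, because $\alpha_L$ lies in the opposite quadrant at $z$.

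Consider the cells whose centers are at distance between $8h$ and $2\rho$ from $\alpha$. They include every cell that meets the open $\rho/2$-neighborhood $U$ of $Z$, since $\rho/\sqrt2-\rho/2-\sqrt2h>8h$. The cells meeting $U$ form a connected set. Let $A_0$ be a spanning tree of the component that contains them. It can be computed by a search from the cell of $z+\rho u$.

Take points of $\alpha$ at arclength intervals of $3\sqrt2\rho$. There are at least $\max(1,L/(255h))$ of them, and they are pairwise at least $3\rho$ apart. Each has a point of $Z$ at distance $\rho$. The open discs of radius $\rho/2$ about these points of $Z$ are disjoint and lie in $U$. Each disc has the area of more than 700 cells, so $|A_0|\ge2L/h+100$. The upper bound on $|A_0|$ holds because its cells are within $O(h)$ of $\alpha$.

### A.2 The Ramp

Let $q$ be the lower left node of a cell, chosen so that
$$h\le q_x-z_x<3h,\qquad 0\le q_y-z_y<2h.$$
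The ramp goes right from $z$ to $(q_x,z_y)$, and then up to $q$. It stays within $4h$ of $z$.

The cell of $q$ has its center within $5h$ of $z$, so it is not in $A_0$. Take the cells of its row, from this cell rightwards, until $A_0$ is first met. Call this path the **stem**. The row meets $U$ at abscissa $z_x+\rho$, so the stem stays within $65h$ of $z$. Let $A$ be $A_0$ with the stem attached. Then (a) and (b) hold.

The curve in (c) is within $122h$ of $\alpha$, so it is more than $h$ from $\Omega$. Its contour part is a self-avoiding lattice path. It starts at $q$ heading right, and inside the stem it lies on the lines $y=q_y$ and $y=q_y+h$, with $x\ge q_x$. We check that points on different parts, at distance less than $h$, are not remote.

- The cells of $A_0$ are more than $6h$ from $\alpha$, and more than $2h$ from the ramp.
- By (1), the points of $\alpha$ outside $\alpha_L$ are far from the ramp and the stem.
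- The piece $\alpha_L$ lies in the half-plane $x\le z_x$. So it can come closer than $h$ only to the horizontal segment of the ramp. Together they form a monotone curve.
- The ramp lies in the region $x\le q_x$, $y\le q_y$. So it can come closer than $h$ only to the first contour edge. Together they form a monotone curve.

This proves (c). The clockwise version uses the mirror image of the ramp, ending at an upper left node. ∎

## B Appendix: Arms and Fleets

### B.1 Proof of Theorem 3(a)

Here we take $h=6\varepsilon$, so Lemma 4 applies. Let $o$ be the base. It suffices to move a free snake with self-clearance at least $\varepsilon$, keeping its tail within $12h$ of $o$ and its body within $140h$ of $\alpha\cup\beta$. Translating each configuration so that the tail returns to $o$ then gives the required path. We use Lemma 1 with curves of self-clearance at least $h/2=3\varepsilon$.

**Growing a leaf.** Adding a leaf to a tree replaces a contour edge $vv'$ by the other three sides of an $h\times2h$ rectangle $Q$. This rectangle contains no other node of the old contour. Push $vv'$ continuously across $Q$, keeping it attached to $v$ and $v'$ by two segments.

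On each intermediate curve, two points closer than $h$ are joined by a monotone piece. Indeed, edges not incident with $v$ or $v'$ are at least $h$ from $Q$. The edge entering $v$ points in the direction of the push or of $vv'$. So it forms a monotone curve with the first segment and the moving edge. The same holds at $v'$. Finally, the parts attached at $v$ are at least $h$ from those attached at $v'$.

**Loading the tree.** Apply the clockwise version of Lemma 4 to the reversal of $\alpha$. Translate $\alpha$, its tree $A$ and its ramp by at most $7h$, so that the leaf at the end of the ramp becomes a fixed cell $r$ containing $o$. Do the same for $\beta$, obtaining a tree $B$ with the same leaf $r$.

Back the tail along the ramp and around three sides of the 4-cycle of $r$. Now grow the tree from $\{r\}$ to $A$, one leaf at a time. Inscribe the snake in the curve formed by the current contour (without the side of $r$ facing the ramp), the ramp, and $\alpha$. By App. A.2, the rectangles $Q$ are at least $h$ from the ramp and from $\alpha$. The curve always ends with $\alpha$, so Lemma 1 applies throughout.

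At the end, the snake lies on $C(A)$. Since $r$ is a leaf, a slide of at most three steps brings the tail to the upper right node of $r$. From now on we inscribe the snake in the first $2L$ of the contour, starting from this node.

Move the nodes from offsets $(\pm h/2,\pm h/2)$ to offsets $(\pm h/4,\pm h/4)$. The contour remains a self-avoiding cycle in a rectilinear grid with spacings at least $h/2$. It becomes the contour of a tree $\hat A$ of **small cells**, of side $h$ and centered at the points of $h\mathbb Z^2$. Here $\hat A$ is obtained from $A$ by subdividing each edge. The same steps apply to $\beta$, giving $\hat B$.

It remains to change $\hat A$ into $\hat B$ by adding and deleting leaves. We must keep the root $r$ and at least $L/h+50$ small cells, so that the contour has length at least $2L+100h$. If one such tree contains another, we can pass between them in this way.

**Exchanging an edge.** The graph $A\cup B$ is connected and has $N\ge2L/h+100$ cells. Extend $A$ and $B$ to spanning trees of this graph. These are joined by at most $N$ exchanges $T'=T+e-f$. So it suffices to pass from $\hat T$ to $\hat T'$.

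The plane graph $H=T+e$ is connected and has exactly one cycle, which contains $f$. So it has two boundary walks, one on each side of $f$. Draw them at $L_\infty$-distance $h$ from $H$. They pass only through corners of cells and midpoints of sides not crossed by $H$. Hence they are walks on small cells that avoid $\hat H$.

The upper right corner of each of the $N$ cells lies on one of the two walks. So one walk visits at least $N/2$ small cells. Let $R$ be a spanning tree of that walk. It contains a small cell adjacent to the midpoint $\mu$ of $f$, and we attach $R$ to $\mu$ there.

Let $S$ be the component of $T-f$ that contains $r$. Attach $\mu$ to the end of $f$ that lies in $S$. Then
$$\hat T\subseteq\hat T\cup R\supseteq\hat S\cup\{\mu\}\cup R\subseteq\hat T'\cup\{\mu\}\cup R\supseteq\hat T'.$$
Each of these is a tree containing $r$, with at least $N/2$ small cells. This completes the path, which has $O(N^2)$ leaf moves. The planner only has to test the clearances of $\alpha$ and $\beta$. ∎

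### B.2 Proof of Theorem 3(b)

Take $h=3\varepsilon$ again. Define $m_i$, $A_i$ and $B_i$ for snake $i$ as in Sect. 3.2. By Lemma 4(b), the trees $A_i$ are far from each other and from the other snakes. So each snake can be driven onto $C(A_i)$. Likewise, each can be driven from $C(B_i)$ to its goal.

The planner returns NO-PATH if a clearance test fails, or if some $A_i$ and $B_i$ lie in different components of free cells. As in Sect. 3.2, this does not happen under the hypotheses of the theorem. Those hypotheses hold whenever some path has clearance above $900\varepsilon$. We now treat each component separately. Let $M$ be the sum of the $m_i$ in the component. It has at least $4M+1$ cells.

Give snake $i$ a **slot**, a lattice path with $4m_i-1$ nodes in which it is inscribed. By Lemma 1, a slot can advance to any unoccupied neighboring node. Snakes in disjoint slots are at least $h-\ell\ge\varepsilon$ apart. A **train** is a sequence of slots placed end to end. It advances one slot at a time, so Lemma 2 applies to it, with $m$ equal to the sum of its $m_i$.

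Extend the $A_i$ to disjoint trees that cover the component, and move each slot to the contour of its larger tree. To merge two adjacent trees, first run their trains along until the two facing sides are uncovered. Both trains then lie on the contour of the joined tree, and can be closed up into one. Repeating this gives one train on a spanning tree.

Working backwards from the goal gives a second train, on a spanning tree $T$. By Lemmas 2 and 3, the first train can be moved to $C(T)$. It remains to reorder its slots.

The tree $T$ has degree at most 4 and at least $4M+1$ cells. So removing some edge leaves two trees $T_1,T_2$ with at least $M$ cells each. The contour of either one can hold the whole train.

Move the train onto $C(T_1)$. Circulate the slots there until a chosen snake is next to reach the junction with $T_2$. Advance that snake alone along $C(T)$ into $T_2$, up to the slots already there. Repeating this produces any desired order. The number of steps is polynomial. ∎

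## C Appendix: Proof of Lemma 5

Choose $\Lambda$ so large that the following holds in every disc of radius 10. There are two directed lines, with equal or perpendicular directions, such that each arc in the disc stays within $\eta$ of one of them and within $1^\circ$ of its direction. This is possible because curvatures are at most $2/\Lambda$. Also, the two arcs of a switch are close only within $O(\sqrt\Lambda)$ of their common end, where their directions differ by $O(1/\sqrt\Lambda)$.

Take such a disc centered at a joint. Each point of a link at this joint is within $2\eta$ of an arc, and so within $3\eta$ of one of the two lines. Hence a subset of the link of measure at least $\frac12$ is within $3\eta$ of a single line. The angle $\theta$ between the link and that line satisfies $\sin\theta\le12\eta$, so $\theta<4^\circ$. This has two consequences.

First, the bend at each joint is within $8^\circ$ of $0^\circ$, $90^\circ$ or $180^\circ$. All bends are small at the start. By continuity, they remain at most $8^\circ$.

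Second, call a link *forward* if its direction is within $5^\circ$ of that of an arc at a point within $2\eta$ of the link. Call it *backward* if its reversal is forward. Every link is forward or backward. A forward and a backward link within distance 1 of each other differ in direction by at least $180^\circ-92^\circ-10^\circ$. So no link can change type during a continuous motion, and all links remain forward.

The free space meets the sides of tiles only near the ends of arcs, where the arcs are perpendicular to the sides. So the snake crosses sides transversally. It enters a tile near the start of an arc, and leaves it near the end of an arc. In a tile without a crossing, every start is joined to every end by an arc. In a tile with a crossing, each link is within $5^\circ$ of one of two perpendicular directions. Since bends are at most $8^\circ$, this direction is the same throughout a visit, and the snake leaves by the opposite side. So the snake passes through the tiles as a route does.

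Finally, the directions of the arcs in a tile lie in one quadrant. Each link meeting the tile is within $51^\circ$ of the bisector of that quadrant. The free part of the tile has extent at most $\Lambda/\sqrt2+1$ along the bisector. So a visit has length at most $(\Lambda/\sqrt2+1)/\cos51^\circ\le2\Lambda$. ∎
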